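# Critical dynamics of the Thermal Minority Game: how the initial condition is forgotten

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the Thermal Minority Game forgets its initial condition near the phase transition. We solve the problem for the noiseless continuous time equations with two Gaussian strategies per agent. In the critical region the $N$ equations reduce to a single one. For independent random initial points with finite second moment, the overlap with the initial condition decays as $t^{-1/3}$ on the critical line and saturates at a value of order $(d_c-d)^{1/2}$ just below it. The relaxation time diverges as $|d-d_c|^{-3/2}$. For the sign rule and initial points with tail index $1<\nu<2$, these exponents vary continuously with $\nu$. In the finite-size window $|d-d_c|=O(N^{-1/2})$ the same equation holds with a Gaussian random control parameter, whose variance we compute.

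---

Populations of adaptive agents can have phase transitions that separate forgetting the past from remembering it. The minority game [1] and its thermal version, the TMG [2], are among the simplest examples. Garrahan, Moro and Sherrington [3] reduced the TMG to equations in continuous time. They found that below a critical value $d_c$ of the reduced dimension its behaviour depends on the initial conditions, and this led them to question the existence and character of the transition.

Much has since been learnt about stationary states. The value of $d_c$ was computed in [4], and its dependence on temperature in [5]. In [6] the stationary states below $d_c$ were labelled by their overlap with the initial configuration. Generating functionals give closed dynamical equations [5,7], which were solved there for the first time steps and for stationary states. Dynamical exponents are known for a variant without quenched strategies [8], and a related slowing down has been studied in logistic regression [9]. We know of no determination of the critical dynamics of the equations of [3].

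Here we ask how fast the initial condition is forgotten near the transition, and whether the exponents themselves depend on it. We answer both questions for the drift equations of [3] with Gaussian strategies, obtaining the exponents, the amplitudes and the full scaling function, up to and including the finite-size cutoff. The proof combines Gordon's inequality, used in both directions as in [10], with the stability of convex gradient flows [11,12]. At the end we give conditions under which the noise of the game can be restored.

We begin with the model. Each of $N$ agents has two strategies $R_i^{1,2}=\omega_i\pm\xi_i$, which are independent standard Gaussian vectors in $\mathbb R^D$, and $d=D/N$. At each step a uniformly random unit vector $I$ is announced, and agent $i$ independently plays $R_i^\star=R_i^{1,2}$ with probabilities $(1\pm s_i)/2$. The total bid is $A=\sum_iR_i^\star\cdot I$, and the point difference $p_i$ changes by $-A\,\xi_i\cdot I/N$. Two decision rules appear in [3]:

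- the *sign rule* $s_i=\lambda\,\mathrm{sgn}\,p_i$, where $\lambda=\tanh(1/T)$ and $0\le T<\infty$;
- the *logit rule* $s_i=\tanh(p_i/T)$, where $0<T<\infty$ and we set $\lambda=1$.

The continuous time equations without their diffusive term are

$$
\frac{dp}{dt}=-\nabla_s\mathcal H,\qquad \mathcal H(s)=\frac1{2ND}\Big|\sum_i(\omega_i+s_i\xi_i)\Big|^2 .\tag{1}
$$

As usual for a discontinuous equation, the sign rule allows any $s_i\in[-\lambda,\lambda]$ when $p_i=0$.

The initial points $p_i(0)=q_i$ are independent copies of a variable $q$, independent of the strategies. We treat two cases.

- **(I)** Either rule, with $Eq^2<\infty$, and $Eq^2>0$ for the sign rule. Here we set $\nu=2$.
- **(II)** The sign rule, with $P(|q|>y)\sim\Lambda y^{-\nu}$ as $y\to\infty$, where $\Lambda>0$ and $1<\nu<2$.

Besides $\mathcal H$, which measures predictability, we follow the *memory* and the instantaneous volatility,

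$$
C(t)=\frac1N\sum_iq_is_i(t),\qquad \sigma^2(t)=2\mathcal H+\sum_iJ_{ii}(1-s_i^2),\qquad J_{ij}=\frac{\xi_i\cdot\xi_j}{ND}.
$$

Equations (1) are a gradient flow in the space of information. Let $G$ be the $D\times N$ matrix with columns $\sqrt2\,\xi_i$, and let $g=\sqrt{2/N}\sum_i\omega_i$. Their entries are independent standard Gaussians. Put

$$
a(s)=\frac{\sqrt N g+Gs}{N},\qquad B=[-\lambda,\lambda]^N,\qquad \tau=\frac t{2D},\qquad x(\tau)=-\int_0^\tau a\,d\tau' .
$$

Then $\mathcal H=|a|^2/4d$ and $p=q+G^{\mathsf T}x$. Let $\varphi=0$ for the sign rule and $\varphi(s)=-T\int_0^s\mathrm{artanh}$ for the logit rule. In both cases $s_i$ maximizes $sp_i+\varphi(s)$, so (1) becomes

$$
\dot x\in-\partial V(x),\quad x(0)=0,\qquad V(x)=\max_{s\in B}\Big\{x\cdot a(s)+\frac1N\sum_i\big(q_is_i+\varphi(s_i)\big)\Big\}.\tag{2}
$$

For the logit rule, this potential appears in the stationary law of [6]. Since $V$ is convex, (2) has a unique solution. Its right derivative $\dot x$ always exists and lies in $-\partial V$, the speed $|\dot x|$ is nonincreasing, and $V$ has right derivative $-|\dot x|^2$ along the flow [11]. By $s(t)$ we mean any maximizer in (2) with $a(s)=-\dot x$.

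We measure the distance of a given sample from its own transition by

$$
\kappa_N=\min_{|x|=1}V_0(x),\qquad V_0(x)=\max_{s\in B}x\cdot a(s).
$$

This number does not depend on $q$, and it is negative exactly when $\min_B\mathcal H>0$.

We next define the constants. Let $Z$ be a standard Gaussian independent of $q$, and let $[y]$ be the point of $[-\lambda,\lambda]$ nearest to $y$. Let $b>0$ be the unique root of $b=\lambda E(|Z|-\lambda b)_+$, and put

$$
m=[Z/b],\quad Q=Em^2,\quad F=\{|Z|<\lambda b\},\quad d_c=P(F),\quad \ell_b(y)=\max_{|s|\le\lambda}\big(sy-\tfrac b2s^2\big).
$$

This $d_c$ is the critical line of [4,5]. Gaussian integration by parts gives

$$
d_c=b^2(1+Q),\qquad E\,mZ=\frac{d_c}b,\qquad E\ell_b(Z)=\frac b2+\frac{d_c}{2b}.\tag{3}
$$

Set $v=\mathrm{Var}\,\ell_b(Z)+(1-Q)/2$, and

$$
c_0=\frac{d_c\,Eq^2}{2b}\ \text{ in case (I)},\qquad c_0=\Lambda\int_0^\infty E\big([(Z+y)/b]\big)\,y^{-\nu}dy\ \text{ in case (II)}.
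$$

For the sign rule let $c=c_0$. For the logit rule let

$$
c=c_0+\frac{T^2}{2b}\Big\{E(\mathrm{artanh}^2m;F)+\frac{\mu^2}{2-d_c}\Big\},\qquad \mu=E(m\,\mathrm{artanh}\,m;F).
$$

Below, $N\to\infty$ with $T$ and the law of $q$ fixed, and $o_P$, $O_P$ denote orders in probability.

**Theorem.** *Assume (I) or (II). Let $0<\epsilon=\epsilon_N\to0$, and suppose that*

$$
\frac1{\epsilon\sqrt N}\to\vartheta\in[0,\infty),\qquad \frac{d_c-d}{2b\,\epsilon}\to\Delta_0\in\mathbb R .
$$

*Then $\Delta_N=\kappa_N/\epsilon$ converges in law to a Gaussian of mean $\Delta_0$ and variance $\vartheta^2v$. Put $L=\epsilon^{-1/\nu}$ and $t=2DL^{1+\nu}u$, and let $\rho(u)>0$ solve*

$$
\dot\rho=(\nu-1)\,c\,\rho^{-\nu}-\Delta_N,\qquad \rho(0^+)=0.\tag{4}
$$

*Then the solution of (1) satisfies*

$$
\frac{|x|}L=\rho+o_P(1),\qquad L^{\nu-1}C=\nu c_0\,\rho^{1-\nu}+o_P(1),\qquad L^{2\nu}\mathcal H=\frac{\dot\rho^2}{4d_c}+o_P(1),\tag{5}
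$$

*and, for the logit rule,*

$$
L\Big(\sigma^2-\frac{1-Q}2\Big)=\frac{T\mu(1+Q)}{b(2-d_c)}\,\frac1\rho+o_P(1).\tag{6}
$$

*The errors are uniform for $u$ in compact subsets of $(0,\infty)$. For $C$ they are uniform on $[u_0,\infty)$ for every $u_0>0$.*

Equation (4) is solved by a quadrature. When $\Delta_N=0$ it gives $\rho=((\nu^2-1)cu)^{1/(1+\nu)}$. In general, $\rho^{-\nu}$ tends to $(\Delta_N)_+/((\nu-1)c)$ as $u\to\infty$. Suitable choices of $\epsilon$ give the following laws, where the entries for $C$ require $c_0>0$ and "at $d_c$" means $D=d_cN+O(1)$.

| Quantity | Case (I) | Case (II) |
|---|---|---|
| Finite-size cutoff $t_*/N$ at $d_c$ | $N^{3/4}$ | $N^{(1+\nu)/2\nu}$ |
| $C$ at $d_c$, for $N\ll t\ll t_*$ | $(t/N)^{-1/3}$ | $(t/N)^{-(\nu-1)/(\nu+1)}$ |
| $\mathcal H$ at $d_c$, for $N\ll t\ll t_*$ | $(t/N)^{-4/3}$ | $(t/N)^{-2\nu/(\nu+1)}$ |
| Final $C$, for $N^{-1/2}\ll d_c-d\ll1$ | $(d_c-d)^{1/2}$ | $(d_c-d)^{1-1/\nu}$ |
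| Relaxation time over $N$, for $N^{-1/2}\ll\lvert d-d_c\rvert\ll1$ | $\lvert d-d_c\rvert^{-3/2}$ | $\lvert d-d_c\rvert^{-1-1/\nu}$ |

The transition therefore survives random initial conditions, and it is continuous, with the memory as order parameter. Its location does not depend on the initial distribution, but its exponents do.

For the sign rule with $Eq^2=1$, Eq. (4) is a closed equation for the leading behaviour of the memory,

$$
N\frac{dC}{dt}=\frac{b^2}{4d_c^3}\,C^2\big\{(1+Q)(\hat d_c-d)-C^2\big\},\qquad \hat d_c=d+2b\kappa_N .
$$

At $T=0$ we have $b\approx0.4363$ and $d_c\approx0.3374$. The critical decay is $C\simeq0.65\,(N/t)^{1/3}$, and the final memory is $1.33\,(\hat d_c-d)_+^{1/2}$. In the finite-size window, $\hat d_c$ is asymptotically Gaussian with mean $d_c$ and standard deviation $2b\sqrt{v/N}\approx0.58/\sqrt N$. Gaussian rounding of the probability that a convex problem is feasible is known from conic geometry [13]. Here one Gaussian variable determines the whole critical trajectory.

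We now turn to the proof. We show that the minimum of $V$ on a sphere of radius $r$ of order $L$ is, up to a constant, $\kappa_Nr+cr^{1-\nu}$ to leading order, and that all near-minimizers point the same way. The flow then has to follow this one-dimensional valley.

Gordon's inequality [10] reads as follows. Let a matrix $\tilde G$, vectors $g',\tilde Z$ and a scalar $\gamma$ have independent standard Gaussian entries. For $x,y$ in compact sets and $f$ continuous, put

$$
\mathcal X=x\cdot\tilde Gy+\gamma|x||y|+f(x,y),\qquad \mathcal Y=|y|\,g'\cdot x+|x|\,\tilde Z\cdot y+f(x,y).
$$

Then, with $\preceq$ denoting stochastic order,

$$
\min_x\max_y\mathcal Y\preceq\min_x\max_y\mathcal X,\qquad \max_y\min_x\mathcal X\preceq\max_y\min_x\mathcal Y.\tag{7}
$$

The second relation is the first with signs and roles exchanged. We apply both conditionally on $q$. The term containing $\gamma$ matters in the finite-size window, so we keep it.

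To extract observables we need perturbations of $V$. Call

$$
\psi(q,s)=\alpha_1qs+\alpha_2\varphi(s)+\alpha_3s^2
$$

*admissible* if it is concave in $s$, with $\alpha_2=\alpha_3=0$ in case (II). Put $\Psi(s)=N^{-1}\sum_i\psi(q_i,s_i)-E\psi(q,m)$. In case (II) let $c[\psi]=|\alpha_1|^\nu c_0$. In case (I), writing $\psi'=\partial_s\psi(q,m)$, let

$$
c[\psi]=\frac1{2b}\Big\{E(\psi'^2;F)+\frac{E(m\psi';F)^2}{1+\lambda^2(1-d_c)}\Big\}.\tag{8}
$$

Since $m$ is symmetric and independent of $q$, we have $c[qs+\varphi]=c$.

Fix an admissible $\psi$ and constants $\theta,K\ge0$, and define

$$
\delta=\theta/L,\qquad f(s)=\delta\Psi(s)-c[\psi]\delta^\nu,\qquad \eta=K\epsilon,\qquad \tilde s=\big((1+\eta)\sqrt N,\,s\big).
$$

The function $f$ is concave and $\sup_B|f|=o_P(1)$. With $\tilde Z=(Z_0,\dots,Z_N)$ and $g'\in\mathbb R^D$, the auxiliary problem is

$$
Y_\eta[f]=\max_{s\in B}\Big\{\frac{\tilde Z\cdot\tilde s-|g'||\tilde s|}N+f(s)\Big\}.
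$$

For $x$ on the unit sphere it represents both orders of optimization in (7), because $x=-g'/|g'|$ is optimal for every $s$.

**Lemma 1.** *We have $Y_\eta[f]=Y_*-b\eta+o_P(\epsilon)$, where*

$$
Y_*=\frac1N\sum_{i=1}^N\ell_b(Z_i)-\frac b2-\frac{|g'|^2}{2bN}+\frac{Z_0}{\sqrt N}.
$$

*Proof.* The arithmetic–geometric mean inequality gives $Y_\eta[f]=\max_{b'>0}\Theta(b')$, where

$$
\Theta(b')=\max_{s\in B}\Big\{\frac{\tilde Z\cdot\tilde s}N-\frac{b'|\tilde s|^2}{2N}-\frac{|g'|^2}{2b'N}+f(s)\Big\}.
$$

The inner problem separates over agents. Also, $\Theta$ is concave in $1/b'$, since the expression in braces is jointly concave in $(s,1/b')$. Take $1/b'=1/b+\sqrt\epsilon\,z/b^2$ with $z$ fixed, so that $b'=b-\sqrt\epsilon\,z_N$ with $z_N\to z$.

In case (I) we have $\delta=\theta\sqrt\epsilon$. With $k(s)=\theta\psi(q,s)+z_Ns^2/2$, one agent contributes $\ell_b(Z)+\sqrt\epsilon\,k(m)+\epsilon r_N$, where

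$$
r_N=\epsilon^{-1}\max_{|s|\le\lambda}\big\{-ne-\tfrac b2e^2+\sqrt\epsilon\,(k(s)-k(m))\big\},\qquad e=|s-m|,\quad n=(|Z|-\lambda b)_+ .
$$

On $F$, Taylor expansion gives $r_N\to(\theta\psi'+zm)^2/2b$. For $n>0$ we use

$$
|k(s)-k(m)|\le K_1e\,(1+|q|+|\log e|).
$$

The braces can then be positive only if $e$ is exponentially small in $\epsilon^{-1/2}$, so $r_N\to0$.

The convergence is dominated:

$$
0\le r_N\le K_2\big(1+q^2+\log^2\big||Z|-\lambda b\big|\big).
$$

On $F$ this follows from the tangent bound for the concave function $\psi$. For $n>0$ it follows from $\log(1/e)\le|\log n|+\sqrt{n/e}$ and $K_1\sqrt{\epsilon ne}-ne\le K_1^2\epsilon/4$. Hence the average of $r_N$ over agents converges in $L^1$ to the expectation of its limit.

The average of $\sqrt\epsilon\,k(m)$ differs from its mean by $O_P(\sqrt{\epsilon/N})=o_P(\epsilon)$, and $|g'|^2/N=d_c+O_P(\epsilon)$. On expanding the remaining terms, the coefficient of $\sqrt\epsilon\,z_N$ is $(Q+1-d_c/b^2)/2$, which vanishes by (3). Thus

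$$
\Theta(b')=Y_*-b\eta+\epsilon\,\Pi(z)+o_P(\epsilon),\qquad \Pi(z)=\frac{E\big((\theta\psi'+zm)^2;F\big)-(1+Q)z^2}{2b}-c[\psi]\theta^2 .
$$

Since $1+Q-E(m^2;F)=1+\lambda^2(1-d_c)$, the quadratic $\Pi$ is strictly concave, and by (8) its maximum is zero.

In case (II) one agent contributes $\ell_{b'}(Z+\delta\alpha_1q)$. The part $\ell_{b'}(Z)$ is covered by the preceding calculation with $\psi=0$. The remainder is bounded in modulus by $\lambda\delta|\alpha_1q|$, and its mean is

$$
\int_0^\infty E\big([(Z+y)/b']\big)\,P(\delta|\alpha_1q|>y)\,dy=c[\psi]\delta^\nu+o(\epsilon).
$$

Dominated convergence applies because the first factor lies between $0$ and $\min(y/b',\lambda)$.

The von Bahr–Esseen inequality [14] states that $E|\sum X_i|^r\le2\sum E|X_i|^r$ for independent centred variables and $1\le r\le2$. For $1<r<\nu$, the average remainder therefore fluctuates by $O_P(\delta N^{1/r-1})$. This is $o_P(\epsilon)$ for $r$ close to $\nu$, since $L^{\nu-1}=O(N^{(1-1/\nu)/2})$. So the same expansion of $\Theta$ holds, with the $\Pi$ belonging to $\psi=0$.

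Finally, concave functions that converge pointwise in probability converge locally uniformly in probability [15]. Since $\Pi$ has a unique maximizer, their maxima converge too. ∎

By (3) and the central limit theorem,

$$
Y_*/\epsilon\ \Rightarrow\ \mathcal N\big(\Delta_0,\ \vartheta^2(v+1+Q)\big).\tag{9}
$$

We next show that the critical state is rigid. Let $B_\zeta=\{s\in B:\ \big||s|^2/N-Q\big|\le\zeta\}$.

**Lemma 2.** *For each $\zeta>0$ there is $\zeta'>0$ such that, with probability tending to one:*

*(i) every unit vector $x$ with $V_0(x)\le\zeta'$ satisfies $|g\cdot x/\sqrt N+b|\le\zeta$;*

*(ii) every $s\in B$ with $|a(s)|\le\zeta'$ lies in $B_\zeta$, as does every maximizer of $Y_\eta[f]$.*

*Proof.* Let $\mathbf m=([Z_i/b])_{i=1}^N$ and $\chi=d_c/b$.

For (i), condition on $g$ and apply the first relation in (7) to $G$, over the unit vectors with $|g\cdot x/\sqrt N+b|\ge\zeta$. The $\gamma$ term is $O_P(N^{-1/2})$. Choosing $s=\mathbf m$ bounds the auxiliary function below, uniformly in $x$, by

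$$
\chi+h\cdot x-o_P(1),\qquad h=(g+\sqrt Q\,g')/\sqrt N .
$$

By (3), $|h|\to\chi$ and $g\cdot\hat h/\sqrt N\to b$, where $\hat h=h/|h|$. The bound is therefore $\frac\chi2|x+\hat h|^2-o_P(1)$. On the set considered, $|x+\hat h|\ge\zeta/\sqrt{d_c}-o_P(1)$, which proves (i).

For (ii), the auxiliary objective is uniformly within $o_P(1)$ of

$$
O(s)=\frac1N\sum_iZ_is_i-\sqrt{d_c(1+|s|^2/N)} .
$$

By (3), $O(\mathbf m)=o_P(1)$ and $N\partial_iO(\mathbf m)=Z_i-(b+o_P(1))m_i$, with an error independent of $i$. Moreover $(Z_i-bm_i)(s_i-m_i)\le0$ on $B$, and the Hessian of $\sqrt{1+|y|^2}$ is at least $2^{-3/2}$ on the unit ball. Hence, uniformly on $B$,

$$
O(s)\le o_P(1)-\frac{\sqrt{d_c}}{6N}\,|s-\mathbf m|^2 .
$$

Outside $B_\zeta$ the right side is below a negative constant with probability tending to one. This locates the maximizers of $Y_\eta[f]$. The second relation in (7), applied to $\tilde G=(g,G)$ with $\eta=0$ over the closure of $B\setminus B_\zeta$, gives the same negative bound for $-|a(s)|$. ∎

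We can now transfer Lemma 1 to the game. Let $a_\eta(s)=a(s)+\eta g/\sqrt N=(g,G)\tilde s/N$, and

$$
\Phi_\eta[f]=\min_{|x|=1}\max_{s\in B}\{x\cdot a_\eta(s)+f(s)\},
$$

so that $\Phi_0[0]=\kappa_N$.

**Lemma 3.** *We have $\kappa_N/\epsilon\Rightarrow\mathcal N(\Delta_0,\vartheta^2v)$ and $\Phi_0[f]=\kappa_N+o_P(\epsilon)$.*

*Proof.* Put $\Gamma=\gamma\sqrt{(1+Q)/N}$. On $B_\zeta$, for large $N$, the term $\gamma|\tilde s|/N$ differs from $\Gamma$ by at most $\zeta|\gamma|/\sqrt N$. Restricting $s$ to $B_\zeta$ can only lower $\Phi_0[f]$, and by Lemma 2 it leaves $Y_0[f]$ unchanged with probability tending to one. The first relation in (7) thus gives, uniformly in $r$,

$$
P\big(\Phi_0[f]+\Gamma+\zeta|\gamma|/\sqrt N\ge r\big)\ge P(Y_0[f]\ge r)-o(1).\tag{10}
$$

The same holds with $f$ replaced by $0$.

The opposite bound needs a minimax identity, although the sphere is not convex. We obtain it by using $\eta$ to push the sample into the predictable phase. Let $\mathcal E$ be the event $\min_B|a_\eta|>0$. The second relation in (7) and Lemma 1 give

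$$
-\min_B|a_\eta|-2|\gamma|/\sqrt N\ \preceq\ Y_\eta[0]=Y_*-bK\epsilon+o_P(\epsilon).
$$

By (9), $\limsup_NP(\mathcal E^c)\le\pi_K$, where $\pi_K\to0$ as $K\to\infty$.

On $\mathcal E$ a hyperplane separates $0$ from $a_\eta(B)$. The convex function minimized in $\Phi_\eta[f]$ is then unbounded below on $\mathbb R^D$, so its minimum over the unit ball lies on the sphere. The minimax theorem on the ball gives $\Phi_\eta[f]=\max_B(f-|a_\eta|)$. Consequently, with $f_+=\max(f,0)$,

$$
\Phi^+_\eta:=\max\big(\Phi_\eta[f],\Phi_\eta[0]\big)=\max_B\,(f_+-|a_\eta|)\qquad\text{on }\mathcal E .
$$

By (10), $\Phi_\eta^+\ge-o_P(1)$. A maximizer therefore has $|a(s)|=o_P(1)$, and lies in $B_\zeta$ by Lemma 2. The second relation in (7), used on $B_\zeta$, now yields

$$
P\big(\Phi_\eta^++\Gamma-\zeta|\gamma|/\sqrt N\le r\big)\ge P(Y_\eta[f_+]\le r)-\pi_K-o(1).\tag{11}
$$

Here $Y_\eta[f_+]=\max(Y_\eta[f],Y_\eta[0])=Y_*-b\eta+o_P(\epsilon)$.

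We next remove the shift. On $\mathcal E$ we have $\Phi_\eta[0]<0$, so a minimizer $x$ of either $\Phi_\eta[f]$ or $\Phi_\eta[0]$ satisfies $V_0(x)\le o_P(1)$. Lemma 2 gives $g\cdot x/\sqrt N=-b+o_P(1)$. Using these minimizers as trial vectors at $\eta=0$, we obtain $\Phi_0^+\le\Phi_\eta^++b\eta+o_P(\epsilon)$ on $\mathcal E$. The terms $b\eta$ then cancel in (11).

Let $N\to\infty$, then $\zeta\to0$ and $K\to\infty$. By (10) and (11), the three variables

$$
(\Phi_0[0]+\Gamma)/\epsilon,\qquad(\Phi_0[f]+\Gamma)/\epsilon,\qquad(\Phi_0^++\Gamma)/\epsilon
$$

all converge to the law (9). The third is at least as large as each of the others. Ordered variables with a common limit law differ by $o_P(1)$, as one sees from tightness and the expectations of their arctangents. This proves the second assertion. The first follows on dividing characteristic functions, because $\Gamma$ is independent of $\kappa_N$. ∎

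*Proof of the Theorem.* For admissible $\psi$ define

$$
U_N^\psi(y)=L^{\nu-1}\max_{s\in B}\{Ly\cdot a(s)+\Psi(s)\}.
$$

Lemma 3 with $\theta=1/r$ states that

$$
\min_{|y|=r}U_N^\psi(y)=\Delta_Nr+c[\psi]\,r^{1-\nu}+o_P(1).\tag{12}
$$

Write $U_N$ and $\Psi_0$ for the functions belonging to $\psi_0=qs+\varphi$. By (2), $y_N(u)=x(L^{1+\nu}u)/L$ is the gradient flow of $U_N$ from the origin, and $\dot y_N=-L^\nu a(s)$.

The sequence $\Delta_N$ is tight, and the solution of (4) depends continuously on it. By the subsequence criterion for convergence in probability, it suffices to treat a deterministic sequence of games along which:

- $\Delta_N\to\Delta$, $|g|^2/N\to d_c$, and $N^{-1}\sum_i|q_i|$ is bounded;
- (12) holds with error $o(1)$ for all rational $r$ and all admissible $\psi$ with rational coefficients;
- Lemma 2(i) holds eventually for each rational $\zeta$.

Let $w(r)=\Delta r+cr^{1-\nu}$, with $w(0)=\infty$, and let $z_r$ minimize $U_N$ on the sphere of radius $r$.

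First, *if $|y_N'|\to r<\infty$, then $\liminf U_N(y_N')\ge w(r)$.* For $r>0$, take rationals $0<r_2<r_1<r$. The segment from $y_N'$ to $z_{r_2}$ meets the sphere of radius $r_1$ at a point $(1-j)y_N'+jz_{r_2}$ with $j\le(|y_N'|-r_1)/(|y_N'|-r_2)$. By convexity,

$$
w(r_1)-o(1)\le(1-j)\,U_N(y_N')+j\,w(r_2),
$$

and we let $r_1\uparrow r$. For $r=0$, take instead $0<r_1<r_2$. Then $j\to r_1/r_2$, and we let $r_1\downarrow0$.

Second, *unit vectors $e_N,e_N'$ with $V_0\le o(1)$ satisfy $|e_N-e_N'|\to0$.* Lemma 2 gives $g\cdot(e_N+e_N')/\sqrt N\to-2b$, so $|e_N+e_N'|$ stays away from zero. As $V_0$ is sublinear, Lemma 2 also applies to the normalized sum. This forces $|e_N+e_N'|\to2$, which is the claim.

Now embed each $\mathbb R^D$ isometrically in $\ell^2$ so that $z_1$ goes to a fixed unit vector $\mathbf e$, and set $U_N=\infty$ outside the image. We have $V_0(y)\le L^{-\nu}U_N(y)+O(1/L)$. Hence, if $U_N(y_N')$ is bounded above and $|y_N'|\to r$, the two observations give $r>0$ and $y_N'\to r\mathbf e$ in norm.

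It follows that $U_N$ converges in the sense of Mosco to the function $U$ that equals $w(r)$ at $r\mathbf e$, $r>0$, and is infinite elsewhere. This means two things. Weak convergence $y_N'\rightharpoonup y$ implies $\liminf U_N(y_N')\ge U(y)$, as we have just shown. Also, each $y$ in the domain of $U$ is the strong limit of a *recovery sequence* along which $U_N\to U(y)$. Such sequences come from the points $z_r$ by a diagonal argument.

We use the following standard result [11,12]. If proper closed convex functions on a Hilbert space converge in the sense of Mosco to another such function, then their gradient flows, started from a common point in the closures of the domains, converge strongly and uniformly on bounded time intervals. The flow of $U$ from $0$ is $\rho(u)\mathbf e$ with $\dot\rho=-w'(\rho)$, which is (4). Thus $y_N\to\rho\,\mathbf e$, proving the first relation in (5).

For the velocity, integrate the inequality $\frac{d}{du}\frac12|y_N-z|^2\le U_N(z)-U_N(y_N)$. Since $U_N(y_N)$ is nonincreasing,

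$$
U_N(y_N(u))\le U_N(z)+\frac{|y_N(u')-z|^2}{2(u-u')},\qquad 0<u'<u .
$$

Take for $z$ a recovery sequence of $\rho(u')\mathbf e$, and then let $u'\uparrow u$. Together with the lower bound, this gives $U_N(y_N(u))\to w(\rho(u))$. These functions of $u$ are convex, with right derivatives $-|\dot y_N|^2$, so $|\dot y_N|\to\dot\rho$ locally uniformly. This proves the relation for $\mathcal H$.

The subgradient inequality, tested on a recovery sequence of $r\mathbf e$, gives

$$
w(r)\ge w(\rho)-(r-\rho)\,\dot y_N\cdot\mathbf e-o(1).
$$

Letting $r\to\rho$ from both sides shows that $\dot y_N\cdot\mathbf e\to\dot\rho$. Therefore, along any sequence of times $u_N\to u\in(0,\infty)$,

$$
L^{\nu-1}\Psi_0(s)=U_N(y_N)+y_N\cdot\dot y_N\ \to\ w(\rho)+\rho\dot\rho .\tag{13}
$$

On the other hand, using the same $s$ as a trial point in (12) gives

$$
L^{\nu-1}\Psi(s)\le\Delta r+c[\psi]\,r^{1-\nu}+r|\dot y_N|+o(1).\tag{14}
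$$

Take $\psi=\psi_0+\alpha\,\psi_1$, where $\psi_1=qs$ or, for the logit rule, $\psi_1=s^2$. These are admissible for small $\alpha$ of either sign, since $\varphi''\le-T$ for the logit rule. Subtract (13) from (14), let $r\to\rho$, and then let $\alpha\to0$ from both sides. We obtain

$$
L^{\nu-1}\Big(\frac1N\sum_i\psi_1(q_i,s_i)-E\psi_1(q,m)\Big)\ \to\ \rho^{1-\nu}\,\frac{d}{d\alpha}c[\psi_0+\alpha\psi_1]\Big|_{\alpha=0}.
$$

For $\psi_1=qs$ the mean is zero and the derivative is $\nu c_0$, which proves the relation for $C$. For $\psi_1=s^2$ the mean is $Q$, and by (8) the derivative is $-2T\mu(1+Q)/(b(2-d_c))$. This proves (6), because $\mathcal H=O_P(L^{-4})$ and

$$
\sum_i\Big|J_{ii}-\frac1{2N}\Big|=O_P(N^{-1/2})=o_P(1/L).
$$

It remains to treat $C$ along times $u_N\to\infty$. Since the speed is nonincreasing, $\limsup|\dot y_N(u_N)|\le\max(-\Delta,0)$.

If $\Delta\le0$, then (14) with $\psi=\pm qs$ gives $\limsup L^{\nu-1}|C|\le c_0r^{1-\nu}$ for every rational $r>0$. The limit is therefore zero, as required.

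If $\Delta>0$, then $w$ has a unique minimizer $\rho_*=\rho(\infty)$ and tends to infinity with $r$. By (12) and the decrease of $U_N$, the flow remains in a fixed ball after $u=1$, and $\limsup U_N(y_N(u_N))\le w(\rho_*)$. The first observation above gives the matching lower bound. Hence (13) holds with $\rho=\rho_*$ and $\dot\rho=0$, and the preceding argument applies unchanged. ∎

We finally restore the noise, for the observable $|x|$. The Fokker–Planck equation of [3] corresponds to adding $J\,\mathrm{diag}(\sqrt{1-s_i^2})\,dW$ to (1). Any solution has the form $p=q+G^{\mathsf T}X$, where $X$ obeys (2) with the additional term $G\,\mathrm{diag}(\sqrt{1-s_i^2})\,dW/2ND$. Itô's formula and the monotonicity of $\partial V$ give, conditionally on the strategies and on $q$,

$$
E|X-x|^2\le\frac{\mathrm{tr}\,G^{\mathsf T}G}{2N^2D}\,\tau=O_P(\tau/N).
$$

At $\tau=L^{1+\nu}u$ this is $o_P(L^2)$. So, for each fixed $u$, *the first relation in (5) also holds for the stochastic equations*.

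Now consider the discrete game started from $p_i(0)=\Sigma q_i$, with temperature $\Sigma T$ in the case of the logit rule. Then $p=\Sigma(q+G^{\mathsf T}X_t)$, where

$$
X_t=-\frac1{\sqrt2\,N\Sigma}\sum_{t'<t}A(t')I(t')
$$

is the accumulated correlation between bid and information. Let $k=1/(2D\Sigma)$ and $a_*=\max_{[-1,1]^N}|a|=O_P(1)$. An increment of $X_t$ has conditional mean in $-k\,\partial V(X_t)$ and second moment at most $k^2Da_*^2$, while the flow moves at most $ka_*$ in time $k$. By monotonicity, the cross term in the increment of $E|X_t-x(kt)|^2$ is at most $4k^2a_*^2$. The quadratic term is at most $2k^2(D+1)a_*^2$. Summing over steps,

$$
E|X_t-x(kt)|^2\le4a_*^2\,kt/\Sigma .
$$

Hence, *if $\Sigma/L^{\nu-1}\to\infty$, the discrete game satisfies $|X_t|/L=\rho(u)+o_P(1)$ at $t=\lfloor2D\Sigma L^{1+\nu}u\rfloor$.*

Near the transition, then, the equations of [3] have a single slow direction. At leading order the strategies enter its motion only through $\kappa_N$, and the initial distribution only through $\nu$ and $c_0$. Our estimates do not cover the discrete game with points of order one, where the noise of the information need not be negligible on the critical time scale. Whether that noise changes the exponents remains open.
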